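# Busemann Functions Determine Laws of Gaussian Measures: Injectivity, Sharpness, and Sliced Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Busemann functions play the role of linear forms on the Wasserstein space. Bonet, Cazelles, Drumetz and Courty computed them in closed form between Gaussian measures, and left open whether they define an injective Radon transform. We prove that they do: the law of a random Gaussian measure is determined by the laws of its Busemann coordinates, taken one at a time. This holds in every dimension and in separable Hilbert spaces, with singular covariances allowed and with no moment condition. In finite dimension, we also characterize the open families of rays that suffice. The rays sampled by those authors suffice for discrete mixtures exactly when $d\ge2$, but in no dimension do they suffice for general mixing laws. Sampling one more scalar gives a sliced distance that induces the topology of the mixture Wasserstein distance.

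## 1 INTRODUCTION

By the theorem of Cramér and Wold (1936), a probability measure on $\mathbb R^d$ is determined by its images under linear forms. This is why the Sliced-Wasserstein distance separates measures. On a curved space, Busemann functions are a natural substitute for linear forms. They have been used for dimension reduction (Chami et al., 2021) and for slicing on Cartan–Hadamard manifolds, where Bonet et al. (2025) obtain a true distance for pullback Euclidean metrics.

Geodesic rays in Wasserstein spaces were studied by Kloeckner (2010) and Bertrand and Kloeckner (2012), and their Busemann functions by Zhu et al. (2021). Our starting point is the work of Bonet et al. (2026). They express the Busemann function as an optimal transport problem, solve this problem between nondegenerate Gaussians, and deduce a sliced discrepancy between Gaussian mixtures, called BGMSW. They show that it is a pseudo-distance. Whether it is a distance, and whether the underlying Radon transform is injective, is left open in their Appendix B.3.

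Earlier separation results concern other projections. Piening and Beinert (2025, Theorem 3.1) and Bonet et al. (2026, Proposition 8) first project each Gaussian onto a line, and obtain distances between finite mixtures. Piening and Beinert (2026) treat empirical laws of measures in a similar way. We will see that projections onto lines cannot separate general mixing laws when $d\ge2$. One can also slice in Log-Euclidean coordinates (Nguyen and Mueller, 2026). The Euclidean theorem then applies, but the projections are not Lipschitz for the Wasserstein distance.

The difficulty is that the Gaussian Busemann function contains the term $\operatorname{Tr}\big((\Sigma^{1/2}A\Sigma^{1/2})^{1/2}\big)$. When the matrices do not commute, this is no longer the inner product of $A^{1/2}$ and $\Sigma^{1/2}$, and the usual Fourier argument does not apply.

**Contributions.** We strengthen the Gaussian closed form of Bonet et al. (2026) to a Cramér–Wold theorem, with a necessary and sufficient condition on open families of rays (Theorem 1). We then show that injectivity is lost if the mean and the covariance of the rays move at a fixed ratio of speeds (Theorem 2). This settles the status of BGMSW (Corollary 2). Finally, we give a variant with the same computational complexity that is a distance between all mixing laws with finite second moment, and that metrizes their Wasserstein convergence (Theorem 3). All proofs are in Appendix B.

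## 2 WASSERSTEIN SPACE

We fix notation for Gaussian measures and describe the geodesic rays.

### 2.1 Wasserstein Distance

Let $H$ be a separable real Hilbert space, usually $\mathbb R^d$. We write $(\mathcal P_2(H),\mathrm W_2)$ for its quadratic Wasserstein space and $\Pi(\rho,\nu)$ for the set of couplings of $\rho$ and $\nu$. A coupling is optimal for $\mathrm W_2$ exactly when it attains the maximal correlation
$$\mathrm{MC}(\rho,\nu)=\sup_{\gamma\in\Pi(\rho,\nu)}\int\langle x,y\rangle\,\mathrm d\gamma(x,y).$$

Let $\mathcal G(H)\subset\mathcal P_2(H)$ be the set of Gaussian measures $\mathcal N(m,\Sigma)$, degenerate ones included. The formula of Gelbrich (1990) reads
$$\mathrm{MC}\big(\mathcal N(v,A),\mathcal N(m,\Sigma)\big)=\langle v,m\rangle+F(A,\Sigma),\qquad F(A,\Sigma)=\operatorname{Tr}\big((\Sigma^{1/2}A\Sigma^{1/2})^{1/2}\big).\tag{1}$$
The quantity $F(A,\Sigma)$ is the sum of the square roots of the eigenvalues of $A\Sigma$. Hence $F$ is symmetric, and for any matrix $Y$ of suitable size,
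$$F(A,Y^T\Sigma Y)=F(YAY^T,\Sigma).\tag{2}$$

Let $\Omega$ be the cone of positive definite $d\times d$ matrices and $\overline\Omega$ its closure. As a topological space, $\mathcal G(\mathbb R^d)$ is $\mathbb R^d\times\overline\Omega$. It contains the Bures–Wasserstein manifold $\mathrm{BW}(\mathbb R^d)=\mathbb R^d\times\Omega$.

### 2.2 Geodesic Rays

A unit-speed ray is a curve $(\mu_t)_{t\ge0}$ such that $\mathrm W_2(\mu_s,\mu_t)=|t-s|$.

**Proposition 1.** *The unit-speed rays of $\mathcal P_2(H)$ are the curves $\mu_t=\mathrm{Law}(X+tV)$, where $\mathbb E\|V\|^2=1$ and $(X,V)$ is an optimal coupling of $\mu_0\in\mathcal P_2(H)$ and $\rho=\mathrm{Law}(V)$.*

We call $\rho$ the *direction* of the ray. The Gaussian directions $\mathcal N(v,A)$ on $\mathbb R^d$ are parametrized by the compact set
$$\mathcal D=\{(v,A)\in\mathbb R^d\times\overline\Omega:\ \|v\|^2+\operatorname{Tr}A=1\}.$$
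Each of them is realized by a ray starting from the standard Gaussian, namely
$$\eta_t=\mathcal N\big(tv,(I_d+tA^{1/2})^2\big).\tag{3}$$

## 3 BUSEMANN FUNCTION

We first put the closed form in a convenient shape. We then state the injectivity theorem, and exhibit two families of rays that are too small.

### 3.1 Closed Form

The Busemann function of a unit-speed ray is $B^\mu(\nu)=\lim_{t\to\infty}\big(\mathrm W_2(\mu_t,\nu)-t\big)$. It is 1-Lipschitz.

**Proposition 2.** *For a unit-speed ray of $\mathcal P_2(H)$ with direction $\rho$,*
$$B^\mu(\nu)=\mathrm{MC}(\rho,\mu_0)-\mathrm{MC}(\rho,\nu).$$
*In particular, if $\rho=\mathcal N(v,A)$, then on $\mathcal G(H)$ the function $-B^\mu$ equals, up to an additive constant,*
$$p_{v,A}(m,\Sigma)=\langle v,m\rangle+F(A,\Sigma).\tag{4}$$

Propositions 1 and 2 recast Propositions 1, 3 and 5 of Bonet et al. (2026), without absolute continuity, invertibility or finite dimension. They rest on the same expansion at infinity and are included as preparation.

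### 3.2 Injectivity

We say that $\mathcal O\subset\mathcal D$ is *determining* if two Borel probability measures $\mathbb P,\mathbb Q$ on $\mathcal G(\mathbb R^d)$ are equal whenever
$$(p_{v,A})_\#\mathbb P=(p_{v,A})_\#\mathbb Q\tag{5}$$
for all $(v,A)\in\mathcal O$.

**Theorem 1.** *Let $d\ge1$. The set $\mathcal D$ is determining. That is, every Borel probability measure on $\mathcal G(\mathbb R^d)$ is determined by its images under the Busemann functions of the rays (3).*

*More precisely, a nonempty relatively open set $\mathcal O\subset\mathcal D$ is determining if and only if*
$$\{tv:\ t\in\mathbb R,\ (v,A)\in\mathcal O\}\quad\text{is dense in }\mathbb R^d.\tag{6}$$

For example, an arbitrarily small neighborhood of a single direction $(0,A)$ is determining.

The proof reduces to the injectivity of the transform
$$\mathcal L\sigma(A)=\int_{\overline\Omega}e^{-F(A,\Sigma)}\,\mathrm d\sigma(\Sigma)\tag{7}$$
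on finite complex measures. Although $\mathrm{GL}_d(\mathbb R)$ does not act by Wasserstein isometries, identity (2) makes (7) a convolution on $\Omega=\mathrm{GL}_d(\mathbb R)/O_d$. Its kernel is not integrable, since it does not vanish at singular matrices. The main step is to construct an invariant differential operator that turns this kernel into a nonzero kernel with any prescribed exponential decay. Spherical Fourier analysis then recovers $\sigma$ on $\Omega$, and an induction on $d$ recovers it on the boundary. The use of invariant operators to remove the contribution of singular matrices goes back to the work of Selberg and Maass on theta series (see Maass, 1971).

**Corollary 1.** *Let $H$ be a separable Hilbert space. A Borel probability measure on $\mathcal G(H)$ is determined by its images under the Busemann functions of the rays $\mathcal N(tv,t^2A)$, with $\|v\|^2+\operatorname{Tr}A=1$. It is therefore also determined by its values on Wasserstein balls with Gaussian centers.*

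### 3.3 Families of Rays That Do Not Suffice

Along the ray (3), the mean moves at speed $\|v\|$ and the covariance at speed $\sqrt{\operatorname{Tr}A}$. Fixing the ratio of these speeds destroys injectivity, even though (6) still holds.

**Theorem 2.** *For every $d\ge1$ and $c>0$, there are $\mathbb P\ne\mathbb Q$ in $\mathcal P_2(\mathrm{BW}(\mathbb R^d))$ that satisfy (5) whenever $\operatorname{Tr}A=c\|v\|^2$.*

Directions of full rank are also indispensable.

**Proposition 3.** *For every $d\ge1$, there are compactly supported $\mathbb P\ne\mathbb Q$ on $\{0\}\times\Omega$ that satisfy (5) whenever $A$ is singular.*

For $d\ge2$, taking $A=\theta\theta^T$ shows that the projected Gaussian $\mathcal N(0,\theta^T\Sigma\theta)$ has the same law under $\mathbb P$ and $\mathbb Q$, for every $\theta\in S^{d-1}$. Thus the constructions of Section 1 that first project onto a line do not separate this pair.

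## 4 SLICING GAUSSIAN MIXTURES

We identify a Gaussian mixture with its mixing law $\mathbb P\in\mathcal P_2(\mathcal G(\mathbb R^d))$. Let $\mathrm W_{\mathrm{BW}}$ be the quadratic Wasserstein distance between such laws, with ground distance $\mathrm W_2$ (Delon and Desolneux, 2020). For a probability measure $\lambda$ on $\mathcal D$, set
$$\mathrm{SB}_\lambda^2(\mathbb P,\mathbb Q)=\int_{\mathcal D}\mathrm W_2^2\big((p_{v,A})_\#\mathbb P,(p_{v,A})_\#\mathbb Q\big)\,\mathrm d\lambda(v,A).$$

### 4.1 The BGMSW Discrepancy

Draw $\zeta,\theta\in S^{d-1}$ and $U\in O_d$ independently and uniformly, and put $S=U\operatorname{diag}(|\theta_1|,\dots,|\theta_d|)U^T$. Since $\|\zeta\|=\|S\|_F=1$, the normalization of Bonet et al. (2026, Appendix B.2) produces the direction $(\zeta/\sqrt2,S^2/2)$. If $\lambda_0$ denotes its law, then $\mathrm{BGMSW}=\mathrm{SB}_{\lambda_0}$. All these directions satisfy $\operatorname{Tr}A=\|v\|^2$.

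**Corollary 2.**

1. *For every $d\ge1$, BGMSW is not a distance on $\mathcal P_2(\mathrm{BW}(\mathbb R^d))$.*
2. *If $d\ge2$, $\mathbb P$ is concentrated on a countable set, and $\mathrm{BGMSW}(\mathbb P,\mathbb Q)=0$, then $\mathbb P=\mathbb Q$. In particular, BGMSW is a distance between discrete mixtures.*
3. *If $d=1$, BGMSW fails to separate mixtures with two components.*

### 4.2 A Distance Between All Mixing Laws

**Theorem 3.** *Suppose that the support of $\lambda$ contains a nonempty relatively open subset of $\mathcal D$ satisfying (6). Then $\mathrm{SB}_\lambda$ is a distance on $\mathcal P_2(\mathcal G(\mathbb R^d))$, and $\mathrm{SB}_\lambda\le\mathrm W_{\mathrm{BW}}$. Moreover, for $\mathbb P_n,\mathbb P$ in this space,*
$$\mathrm{SB}_\lambda(\mathbb P_n,\mathbb P)\to0\iff\mathrm W_{\mathrm{BW}}(\mathbb P_n,\mathbb P)\to0.$$

To obtain such a $\lambda$, draw an additional independent angle $\omega$ uniformly in $[0,\pi/2]$ and take
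$$(v,A)=\big(\cos(\omega)\,\zeta,\ \sin^2(\omega)\,S^2\big).$$
This law has full support in $\mathcal D$, and each projection is still computed by (4). For comparison, Piening and Beinert (2025, Theorem 3.4) prove a topological equivalence for their distances when the number of components is bounded and the parameters lie in a compact set. Theorem 3 needs neither restriction.

## 5 CONCLUSION

The closed-form Busemann projections retain all the information in the law of a random Gaussian measure, provided that the rays are chosen appropriately. Our uniqueness theorem is qualitative and gives no modulus of stability. We also make no claim about laws of arbitrary non-Gaussian measures.

---

# Supplementary Materials

## A BACKGROUND

We collect the classical results of harmonic analysis used in the proofs.

### A.1 Background on Spherical Functions

The group $\mathrm{GL}_d(\mathbb R)$ acts on $\Omega$ by $X\mapsto gXg^T$. It preserves the measure $\mathrm d^*X=(\det X)^{-(d+1)/2}\mathrm dX$ and the affine-invariant distance. The distance from $I_d$ to $X$ is $|X|:=\|\log X\|_F$. Volumes of balls grow at most exponentially, so we can fix $b>0$ such that
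$$\int_\Omega e^{-b|X|}\,\mathrm d^*X<\infty.$$

A function or measure is *radial* if it is $O_d$-invariant. For a radial function $f$ we write $f(A\Sigma)$ for $f(\Sigma^{1/2}A\Sigma^{1/2})$, which is symmetric in $A$ and $\Sigma$. Since $|A\Sigma|$ is the distance from $A$ to $\Sigma^{-1}$, we have $|A\Sigma|\ge|A|-|\Sigma|$.

Let $\Delta_j$ be the leading principal minor of order $j$, with $\Delta_0=1$. For $s\in\mathbb C^d$, the spherical function and the spherical transform are
$$\varphi_s(X)=\int_{O_d}\prod_{j=1}^d\left(\frac{\Delta_j(UXU^T)}{\Delta_{j-1}(UXU^T)}\right)^{s_j+\frac{2j-d-1}4}\mathrm dU,\qquad\widehat f(s)=\int_\Omega f\varphi_s\,\mathrm d^*X.$$
For the next three facts, see Helgason (1984, Chapter IV), Gangolli and Varadarajan (1988), and Faraut and Korányi (1994, Chapter XIV).

**(F1)** The function $s\mapsto\varphi_s(X)$ is entire and symmetric, and $|\varphi_s(X)|\le e^{\|\operatorname{Re}s\|\,|X|}$. If $f$ is radial and $|f(X)|e^{\|\operatorname{Re}s\|\,|X|}$ is integrable, then
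$$\int_\Omega f(A\Sigma)\varphi_s(A)\,\mathrm d^*A=\widehat f(s)\,\varphi_{-s}(\Sigma),\qquad\Sigma\in\Omega.$$

**(F2) Uniqueness.** A radial finite complex measure on $\Omega$ that annihilates $\varphi_s$ for all $s\in i\mathbb R^d$ is zero.

**(F3) Paley–Wiener theorem and inversion.** Let $g\in C_c^\infty(\mathbb R^d)$ be symmetric and supported in $\{\|y\|\le r\}$. Then there is a radial $f\in C_c^\infty(\Omega)$, supported in $\{|X|\le r\}$, with $\widehat f(s)=\int g(y)e^{s\cdot y}\,\mathrm dy$. Since the Plancherel density grows polynomially, every radial $f\in C_c^\infty(\Omega)$ satisfies
$$\|f\|_\infty\le C_d\int_{\mathbb R^d}|\widehat f(iy)|\,(1+\|y\|)^{d^2}\,\mathrm dy.$$

We also use the following identity (Zhang, 1995, Theorem 1), in the normalization of Faraut and Wakayama (2017, Section 6). Here $(e_j)$ is the canonical basis.

**(F4) Pieri formula.** If the $s_j$ are distinct, then
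$$\operatorname{Tr}(X)\,\varphi_s(X)=\sum_{j=1}^dc_j(s)\,\varphi_{s+e_j}(X),\qquad c_j(s)=\prod_{i\ne j}\frac{s_j-s_i+\frac12}{s_j-s_i}.$$

### A.2 Background on Invariant Differential Operators

For each symmetric polynomial $P$ there is a unique invariant differential operator $D_P$ on $\Omega$ such that $D_P\varphi_s=P(s)\varphi_s$ for all $s$ (Faraut and Korányi, 1994, Chapter XIV).

On functions of $x\in(0,\infty)^d$, let $\tau_{ij}$ exchange $x_i$ and $x_j$, let $\vartheta_i=x_i\partial_{x_i}$, and define the operators of Cherednik (1991):
$$T_i=\vartheta_i+\frac12\sum_{j\ne i}\frac{x_{\max(i,j)}}{x_i-x_j}(1-\tau_{ij})+\frac{d+1-2i}4.\tag{8}$$
This is Definition 2.4 of Opdam (2000), for the positive roots $e_i-e_j$ with $i>j$ and the multiplicity $1/2$. For the next fact, see Opdam (2000) and Heckman and Schlichtkrull (1994, Part I).

**(F5) Radial parts.** The $T_i$ commute. If $P$ is symmetric, then $P(T_1,\dots,T_d)$ commutes with permutations. On smooth radial functions, viewed as symmetric functions of the eigenvalues $x_1,\dots,x_d$, it coincides with $D_P$.

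## B PROOFS

### B.1 Proofs of Propositions 1 and 2

Consider any curve $\mu_t=\mathrm{Law}(X+tV)$ in $\mathcal P_2(H)$ with $\mathbb E\|V\|^2=1$, and let $\rho=\mathrm{Law}(V)$. By the gluing lemma,
$$\mathrm W_2^2(\mu_t,\nu)=\inf\ \big(t^2+2t\,\mathbb E\langle V,X-Y\rangle+\mathbb E\|X-Y\|^2\big),\tag{9}$$
where the infimum is over the couplings of $(X,V)$ with $Y\sim\nu$. The last term is bounded uniformly over these couplings. By gluing again, the supremum of $\mathbb E\langle V,Y\rangle$ is $\mathrm{MC}(\rho,\nu)$. Hence
$$\mathrm W_2(\mu_t,\nu)-t\xrightarrow[t\to\infty]{}\mathbb E\langle V,X\rangle-\mathrm{MC}(\rho,\nu).\tag{10}$$

If $(X,V)$ is optimal, then (9) gives $\mathrm W_2(\mu_t,\mu_0)\ge t$. The curve is also 1-Lipschitz, so it is a ray by the triangle inequality.

Conversely, let $(\mu_t)$ be a unit-speed ray. On $[0,n]$, with $n\ge2$, it is a displacement interpolation (Ambrosio et al., 2008, Theorem 7.2.2). Thus $\mu_t=\mathrm{Law}(X_n+tV_n)$ for $t\le n$, with $\mathbb E\|V_n\|^2=1$. The pair $(X_n,X_n+V_n)$ is an optimal coupling of $\mu_0$ and $\mu_1$. This coupling is unique because $\mu_1$ is interior to a geodesic starting at $\mu_0$ (ibid., Lemma 7.2.1). So the law of $(X_n,V_n)$ does not depend on $n$, and (10) applies. Taking $\nu=\mu_0$ gives $\mathbb E\langle V,X\rangle=\mathrm{MC}(\rho,\mu_0)$. This proves Proposition 1, and Proposition 2 follows from (10) and (1). ∎

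### B.2 Proof of Theorem 1

Let $k(X)=e^{-\operatorname{Tr}X^{1/2}}$, so that the kernel of (7) is $k(A\Sigma)$.

**Lemma 1.** *For every $R>0$, there is a symmetric polynomial $P$ such that $h=D_Pk$ is not identically zero and $|h(X)|\le Ce^{-R|X|}$ on $\Omega$.*

*Proof.* Put $r_i=\sqrt{x_i}$, so that $k=e^{-(r_1+\dots+r_d)}$ and $\vartheta_i=\frac12r_i\partial_{r_i}$.

*Step 1: a stable algebra.* Let $\mathcal A$ be the unital algebra of rational functions generated by the $r_i$ and by $u_{ij}=r_i/(r_i+r_j)$ for $i\ne j$. It is graded by the degree of homogeneity and stable under permutations. It is also stable under the $\vartheta_i$, since $\vartheta_iu_{ij}=-\vartheta_ju_{ij}=\frac12u_{ij}u_{ji}$.

The operator $\nabla_{ij}=\frac{r_i}{r_i-r_j}(1-\tau_{ij})$ satisfies
$$\nabla_{ij}(fg)=(\nabla_{ij}f)\,g+(\tau_{ij}f)\,\nabla_{ij}g.$$
For $l\notin\{i,j\}$, we compute
$$\nabla_{ij}r_i=-\nabla_{ij}r_j=r_i,\qquad\nabla_{ij}u_{ij}=u_{ij},\qquad\nabla_{ij}u_{il}=-\nabla_{ij}u_{jl}=u_{il}u_{lj}.$$
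Each remaining generator is either fixed by $\tau_{ij}$ or equal to 1 minus one of these. Hence $\nabla_{ij}$ preserves $\mathcal A$. Since $\frac{x_i}{x_i-x_j}(1-\tau_{ij})=u_{ij}\nabla_{ij}$, every $T_i$ preserves $\mathcal A$ and its grading.

As $k$ is symmetric,
$$T_i(qk)=(\widetilde T_iq)\,k,\qquad\text{where }\widetilde T_i=T_i-\tfrac12r_i.$$
The operators $\widetilde T_i$ therefore commute, and they preserve $\mathcal A$.

*Step 2: raising the order of vanishing.* Let $I\subset\{1,\dots,d\}$ be nonempty. Substitute $\varepsilon r_i$ for $r_i$, for all $i\in I$, in a rational function $q$. We denote by $\operatorname{ord}_Iq$ the order at $\varepsilon=0$ of the result, viewed as a rational function of $\varepsilon$ over the field $\mathbb R(r_1,\dots,r_d)$. Set
$$\mathcal A_{n,\ell}=\{q\in\mathcal A:\ \operatorname{ord}_Iq\ge\ell\text{ for all }I\text{ of size }n\}.$$
Then $\mathcal A_{n,0}=\mathcal A$. Moreover, each $\widetilde T_i$ preserves each $\mathcal A_{n,\ell}$. Indeed, $\vartheta_i$ commutes with the substitution, $\tau_{ij}$ permutes the sets of size $n$, and the multipliers $r_i$ and $x_i/(x_i-x_j)$ have nonnegative order for every $I$.

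Let $J=\{d-n+1,\dots,d\}$. When (8) is summed over $i\in J$, the terms with both indices in $J$ cancel in pairs. This gives
$$\sum_{i\in J}\widetilde T_i+\frac{n(d-n)}4=\sum_{i\in J}\vartheta_i-\frac12\sum_{i\in J}r_i+\frac12\sum_{i\in J,\ j\notin J}\frac{x_i}{x_i-x_j}(1-\tau_{ij}).$$
Under the substitution associated with $J$, the first sum on the right becomes $\frac12\varepsilon\partial_\varepsilon$, and the coefficients of the other two sums have positive order. Consequently,
$$q\in\mathcal A_{n,\ell}\ \Longrightarrow\ \operatorname{ord}_J\Big[\Big(\sum_{i\in J}\widetilde T_i+\frac{n(d-n)}4-\frac\ell2\Big)q\Big]\ge\ell+1.\tag{11}$$

Define the symmetric polynomial
$$P_{n,\ell}(s)=\prod_{|I|=n}\Big(\sum_{i\in I}s_i+\frac{n(d-n)}4-\frac\ell2\Big),$$
and let $q\in\mathcal A_{n,\ell}$ be symmetric. The factors of $P_{n,\ell}(\widetilde T)$ commute and preserve $\mathcal A_{n,\ell}$. Applying the factor $I=J$ last, (11) gives $\operatorname{ord}_J\big(P_{n,\ell}(\widetilde T)q\big)\ge\ell+1$. By (F5), $P_{n,\ell}(\widetilde T)q$ is symmetric, so it belongs to $\mathcal A_{n,\ell+1}$.

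Now fix an integer $N\ge2R\sqrt d$, and put
$$P=\prod_{n=1}^d\prod_{\ell=0}^{N-1}P_{n,\ell},\qquad q=P(\widetilde T)1.$$
By iteration, $q\in\mathcal A_{n,N}$ for every $n$. By (F5), $h=D_Pk=qk$.

*Step 3: nonvanishing and decay.* The $T_i$ preserve degrees, so the homogeneous component of $q$ of highest degree is
$$\prod_{I\ne\emptyset}\Big(-\frac12\sum_{i\in I}r_i\Big)^N.$$
Thus $h\not\equiv0$.

Write $r_j=t_1\cdots t_j$. For $i<j$ we have $u_{ij}=(1+t_{i+1}\cdots t_j)^{-1}$ and $u_{ji}=1-u_{ij}$. Hence
$$q=\frac{Q(t_1,\dots,t_d)}{\prod_{i<j}(1+t_{i+1}\cdots t_j)^M}$$
for a polynomial $Q$ and an integer $M\ge0$. Multiplying $t_j$ by $\varepsilon$ is the substitution associated with $\{j,\dots,d\}$, and the denominator has order zero under it. So $t_j^N$ divides $Q$ for every $j$, and therefore $(t_1\cdots t_d)^N=r_d^N$ divides $Q$.

By symmetry we may assume $r_1\ge\dots\ge r_d>0$. Then $t_1=r_1$ and $t_2,\dots,t_d\in(0,1]$, so
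$$|h|\le C\,r_d^N(1+r_1)^{\deg Q}e^{-r_1}\le C'\min(r_d,r_1^{-1})^N.$$
Since $|X|\le2\sqrt d\,\max(\log r_1,-\log r_d)$, the right-hand side is at most $C'e^{-R|X|}$. ∎

We next extend the kernel to complex symmetric matrices $Z$.

**Lemma 2.**

1. *The function $k(A\Sigma)$ extends to $\{\operatorname{Re}Z\succ0\}\times\overline\Omega$ as a continuous function that is bounded by 1 and holomorphic in $Z$.*
2. *Let $\sigma$ be a finite complex measure on $\overline\Omega$. If $\int e^{iF(A,\Sigma)}\,\mathrm d\sigma(\Sigma)=0$ for all $A$ in a nonempty open set $E\subset\Omega$, then $\mathcal L\sigma=0$.*

*Proof.* Write $\Sigma=LL^T$ with $L$ of full column rank. The nonzero eigenvalues of $\Sigma^{1/2}Z\Sigma^{1/2}$ are those of $L^TZL$.

(1) If $\operatorname{Re}Z\succ0$, the numerical range of $L^TZL$, and hence its spectrum, lies in the open right half-plane. Let $F(Z,\Sigma)$ be the sum of the principal square roots of the eigenvalues. It is holomorphic in $Z$ by the holomorphic functional calculus. It is jointly continuous by continuity of the spectrum of $\Sigma^{1/2}Z\Sigma^{1/2}$. Its real part is nonnegative, so $e^{-F}$ is the required extension.

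(2) If $\operatorname{Im}Z\succeq0$, the eigenvalues lie in the closed upper half-plane. Define $F(Z,\Sigma)$ using square roots in the closed first quadrant, so that $|e^{iF}|\le1$. As in (1), the function
$$\Phi(Z)=\int e^{iF(Z,\Sigma)}\,\mathrm d\sigma(\Sigma)$$
is continuous on $\{\operatorname{Im}Z\succeq0\}$ and holomorphic on $\{\operatorname{Im}Z\succ0\}$.

For $A\in E$, the function $z\mapsto\Phi(A+zI_d)$ vanishes on a real interval. By Schwarz reflection, it vanishes on the upper half-plane. Thus $\Phi=0$ on $E+iI_d$, and the identity theorem gives $\Phi\equiv0$. Finally, $F(-A,\Sigma)=iF(A,\Sigma)$ for $A\in\overline\Omega$, so $\mathcal L\sigma(A)=\Phi(-A)=0$. ∎

**Lemma 3.** *If $\sigma$ is a finite complex measure on $\overline\Omega$ and $\mathcal L\sigma=0$ on $\Omega$, then $\sigma=0$.*

*Proof.* By continuity, $\mathcal L\sigma=0$ on $\overline\Omega$.

*Step 1: the interior.* Take $P$ and $h$ from Lemma 1 with $R=b+1$, and let $D_P$ act on the variable $A$. By Lemma 2(1) and Cauchy's formula, we may differentiate $\mathcal L\sigma$ under the integral sign, and $D_P[k(A\Sigma)]$ is continuous in $\Sigma\in\overline\Omega$. For $\Sigma\in\Omega$ it equals $h(A\Sigma)$, by invariance of $D_P$. As $\Sigma$ tends to a singular matrix, $|A\Sigma|\to\infty$ and $h(A\Sigma)\to0$. So $D_P[k(A\Sigma)]$ vanishes for singular $\Sigma$. Writing $\sigma^\circ$ for the restriction of $\sigma$ to $\Omega$, we obtain
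$$\int_\Omega h(A\Sigma)\,\mathrm d\sigma^\circ(\Sigma)=0,\qquad A\in\Omega.$$

Integrate this identity against $\varphi_s(A)\,\mathrm d^*A$, with $s\in i\mathbb R^d$. Fubini's theorem applies because $h$ is integrable and $|\varphi_s|\le1$. By (F1),
$$\widehat h(s)\int\varphi_{-s}\,\mathrm d\sigma^\circ=0.$$
The function $\widehat h$ is holomorphic on $\{\|\operatorname{Re}s\|<1\}$ and, by (F2), is not identically zero. It is therefore nonzero on a dense subset of $i\mathbb R^d$. By continuity, $\int\varphi_{-s}\,\mathrm d\sigma^\circ=0$ on all of $i\mathbb R^d$. By (F2), the $O_d$-average of $\sigma^\circ$ vanishes. In particular, $\int e^{-\operatorname{Tr}\Sigma}\,\mathrm d\sigma^\circ=0$.

For $B\in\Omega$, identity (2) shows that the image of $\sigma$ under $\Sigma\mapsto B^{1/2}\Sigma B^{1/2}$ also satisfies the hypothesis of the lemma. Hence $\int e^{-\operatorname{Tr}(B\Sigma)}\,\mathrm d\sigma^\circ=0$ for all $B\in\Omega$. Uniqueness for the ordinary Laplace transform gives $\sigma^\circ=0$.

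*Step 2: the boundary.* We now know that $\sigma$ is carried by the singular matrices, and we argue by induction on $d$. If $d=1$, then $\sigma$ is a multiple of $\delta_0$, and its mass is $\mathcal L\sigma(1)=0$.

Let $d\ge2$ and $Y\in\mathbb R^{d\times(d-1)}$. By (2), the image $\sigma_Y$ of $\sigma$ under $\Sigma\mapsto Y^T\Sigma Y$ satisfies the hypothesis in dimension $d-1$. Thus $\sigma_Y=0$.

For singular $\Sigma$, choose measurably $L_\Sigma\in\mathbb R^{d\times(d-1)}$ with $L_\Sigma L_\Sigma^T=\Sigma$. Let $\widetilde\sigma$ be the image of $\sigma\otimes\mathrm dU$ under $(\Sigma,U)\mapsto L_\Sigma U$, where $\mathrm dU$ is the Haar probability on $O_{d-1}$. The Fourier transform of $\widetilde\sigma$ at $Y$ is
$$\int\int_{O_{d-1}}e^{i\operatorname{Tr}(Y^TL_\Sigma U)}\,\mathrm dU\,\mathrm d\sigma(\Sigma).$$
By the polar decomposition and the invariance of $\mathrm dU$, we may replace the square matrix $Y^TL_\Sigma$ by $(Y^T\Sigma Y)^{1/2}$. The expression is then the integral of a bounded function against $\sigma_Y$, so it is zero. Hence $\widetilde\sigma=0$. Its image under $L\mapsto LL^T$ is $\sigma$, so $\sigma=0$. ∎

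*Proof of Theorem 1.* Assume (6), and let $\mathbb P,\mathbb Q$ satisfy (5) on $\mathcal O$. Put $\Lambda=\mathbb P-\mathbb Q$. For $\xi\in\mathbb R^d$, define a complex measure on $\overline\Omega$ by
$$\sigma_\xi(E)=\int_{\mathbb R^d\times E}e^{i\langle\xi,m\rangle}\,\mathrm d\Lambda(m,\Sigma).$$
Since $p_{tv,t^2A}=t\,p_{v,A}$ for $t>0$, we have $\int e^{iF(A,\Sigma)}\,\mathrm d\sigma_\xi(\Sigma)=0$ for all $(\xi,A)$ in
$$\mathcal C=\{(tv,t^2A'):\ t>0,\ (v,A')\in\mathcal O\}.$$
This set is relatively open in $\mathbb R^d\times\overline\Omega$, so each nonempty section $\{A:(\xi,A)\in\mathcal C\}$ contains a nonempty open subset of $\Omega$. By Lemmas 2(2) and 3, $\sigma_\xi=0$ whenever $\xi=tv$ with $t>0$ and $(v,A')\in\mathcal O$. Complex conjugation gives the same for $t<0$. By (6) and continuity, $\sigma_\xi(E)=0$ for all $\xi$ and all Borel sets $E$. Fourier uniqueness in $m$ now gives $\Lambda=0$.

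For the converse, we make an observation that is also used in B.4 and B.5. A nonzero finite signed measure whose images under a nonempty family of maps vanish has total mass zero. Its normalized positive and negative parts are then distinct probability measures with the same images.

Suppose that (6) fails. Choose a nonzero, real, even $\chi\in C_c^\infty(\mathbb R^d)$ that vanishes on the set in (6). It is the Fourier transform of a real Schwartz function $g$. For $\Lambda=g(m)\,\mathrm dm\otimes\delta_{I_d}$, $(v,A)\in\mathcal O$ and $t\in\mathbb R$, we have
$$\int e^{itp_{v,A}}\,\mathrm d\Lambda=\chi(tv)\,e^{itF(A,I_d)}=0.$$
So $\mathcal O$ is not determining. ∎

### B.3 Proof of Corollary 1

By Theorem 1, we may assume for the first claim that $H$ is infinite-dimensional. Let $E_n:H\to\mathbb R^n$ give the first $n$ coordinates in an orthonormal basis. As in (2),
$$p_{E_n^*v,\,E_n^*AE_n}(\nu)=p_{v,A}\big((E_n)_\#\nu\big).$$
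If $\mathbb P$ and $\mathbb Q$ have the same Busemann images, Theorem 1 therefore shows that $(E_n^*E_n)_\#\nu$ has the same law under both. For every $\nu$, these measures converge to $\nu$ in $\mathrm W_2$. Hence $\mathbb P=\mathbb Q$.

If $\mathbb P$ and $\mathbb Q$ agree on balls with Gaussian centers, then $\mathrm W_2(\mathcal N(tv,t^2A),\cdot)-t$ has the same law under both. Letting $t\to\infty$ shows that they have the same Busemann images. ∎

### B.4 Proof of Theorem 2

The main point is to realize multiplication by $\operatorname{Tr}A$ within the range of $\mathcal L$.

**Lemma 4.** *There are real signed measures $\sigma_0\ne0$ and $\sigma_1$ on $\Omega$, with $\int(1+\operatorname{Tr}\Sigma)\,\mathrm d|\sigma_l|<\infty$ for $l=0,1$, such that*
$$\mathcal L\sigma_1(A)=\operatorname{Tr}(A)\,\mathcal L\sigma_0(A),\qquad A\in\overline\Omega.$$

*Proof.* Put $a=2b+1$ and $\mathcal T_r=\{s\in\mathbb C^d:\|\operatorname{Re}s\|<r\}$. Take $P$ and $h$ from Lemma 1 with $R=a+b+4$. By (F1) and (F2), $w=\widehat h$ is bounded, holomorphic, symmetric and not identically zero on $\mathcal T_{a+4}$.

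*Step 1: the spectral identity.* Set $\mathcal V(s)=\prod_{i<j}(s_i-s_j)^2$, and define
$$G_0(s)=e^{s_1^2+\dots+s_d^2}\prod_{i=1}^d(\mathcal Vw)(s-e_i),\qquad G_1(s)=\frac1{w(s)}\sum_{j=1}^dc_j(s)\,w(s+e_j)\,G_0(s+e_j).$$
The product defining $G_0(s+e_j)$ contains the factor $\mathcal V(s)w(s)$, and $c_j\mathcal V$ is a polynomial. So all denominators in $G_1$ cancel. Both $G_0$ and $G_1$ are therefore symmetric and holomorphic on $\mathcal T_{a+2}$, where they are $O(e^{-\|\operatorname{Im}s\|^2/2})$. Also, $G_0\not\equiv0$.

*Step 2: inversion.* We use a cutoff argument in the manner of Anker (1991). Let $G$ be $G_0$ or $G_1$. Fourier inversion and a shift of contour give $G(s)=\int g(y)e^{-s\cdot y}\,\mathrm dy$ on $\mathcal T_{a+1}$, where $g$ is smooth and symmetric, and $g$ and each of its derivatives are $O(e^{-(a+1)\|y\|})$.

Let $(\chi_n)_{n\ge0}$ be a smooth rotation-invariant partition of unity on $\mathbb R^d$, with $\chi_n$ supported in $\{n-1\le\|y\|\le n+1\}$ and with derivatives bounded uniformly in $n$. Applying (F3) to $\chi_ng$ gives a radial function $f^{(n)}\in C_c^\infty(\Omega)$ supported in $\{|X|\le n+1\}$. Integration by parts in $\mathbb R^d$ shows that, for every $M$,
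$$\big|\widehat{f^{(n)}}(iy)\big|\le C_M\,e^{-an}(1+\|y\|)^{-M}.$$
Let $D_P^*$ be the formal transpose of $D_P$ with respect to $\mathrm d^*X$. The function $D_P^*f^{(n)}$ is radial, is supported in the same ball, and has transform $P\,\widehat{f^{(n)}}$. By (F3), both $f^{(n)}$ and $D_P^*f^{(n)}$ are bounded by $Ce^{-an}$. Hence
$$\sum_n\big(|f^{(n)}(X)|+|D_P^*f^{(n)}(X)|\big)\le C'e^{-a|X|}.\tag{12}$$

Set $f=\sum_nf^{(n)}$ and $\sigma=\big(\sum_nD_P^*f^{(n)}\big)\,\mathrm d^*\Sigma$. Since $\operatorname{Tr}\Sigma\le d\,e^{|\Sigma|}$, the measure $\sigma$ has the required moments. Dominated convergence gives $\widehat f(-s)=G(s)$ for $\|\operatorname{Re}s\|\le1$. Integrating by parts in each term, and summing with (12), we obtain
$$\mathcal L\sigma(A)=\int_\Omega h(A\Sigma)f(\Sigma)\,\mathrm d^*\Sigma,\qquad A\in\Omega.$$
The inequality $|A\Sigma|\ge|A|-|\Sigma|$ gives $|h(A\Sigma)|\le Ce^{-(b+1)(|A|-|\Sigma|)}$. Together with (12), this yields
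$$\int_\Omega|h(A\Sigma)f(\Sigma)|\,\mathrm d^*\Sigma\le Ce^{-(b+1)|A|}.\tag{13}$$
The function $\mathcal L\sigma$ is radial. By (13), Fubini's theorem and (F1),
$$\widehat{\mathcal L\sigma}(s)=w(s)\,G(s),\qquad\|\operatorname{Re}s\|\le1.$$

*Step 3: conclusion.* Let $\sigma_l$ be the measure obtained from $G_l$. Since $wG_0\not\equiv0$, we have $\sigma_0\ne0$. By (13), the function $\operatorname{Tr}(\cdot)\,\mathcal L\sigma_0$ is integrable. By (F4), its transform at a point $s\in i\mathbb R^d$ with distinct coordinates is
$$\sum_jc_j(s)\,w(s+e_j)\,G_0(s+e_j)=w(s)\,G_1(s)=\widehat{\mathcal L\sigma_1}(s).$$
Continuity and (F2) give the identity of the lemma. As the kernel of $\mathcal L$ is real, we may finally pass to the real parts or to the imaginary parts of both measures, choosing so that $\sigma_0$ remains nonzero. ∎

*Proof of Theorem 2.* Applying Lemma 4 at $z^2A$ gives, for $z>0$,
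$$\int e^{-zF(A,\Sigma)}\,\mathrm d\sigma_1=z^2\operatorname{Tr}(A)\int e^{-zF(A,\Sigma)}\,\mathrm d\sigma_0.$$
Both sides are holomorphic for $\operatorname{Re}z>0$ and continuous for $\operatorname{Re}z\ge0$. So the identity also holds for $z=-it$ with $t\in\mathbb R$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and define
$$\Lambda=\gamma\otimes\sigma_1+c\,\big((d-\|m\|^2)\gamma\big)\otimes\sigma_0.$$
This measure is nonzero, because $\sigma_0\ne0$ and the two factors in $m$ are linearly independent. Its variation integrates $1+\|m\|^2+\operatorname{Tr}\Sigma$. The Fourier transform of $(d-\|m\|^2)\gamma$ is $\|\xi\|^2e^{-\|\xi\|^2/2}$. Hence, for all $t\in\mathbb R$,
$$\int e^{itp_{v,A}}\,\mathrm d\Lambda=t^2\big(c\|v\|^2-\operatorname{Tr}A\big)\,e^{-t^2\|v\|^2/2}\int e^{itF(A,\Sigma)}\,\mathrm d\sigma_0(\Sigma).$$
This vanishes when $\operatorname{Tr}A=c\|v\|^2$. The normalized positive and negative parts of $\Lambda$ are the required $\mathbb P$ and $\mathbb Q$. ∎

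### B.5 Proof of Proposition 3

We use the classical device of a differential operator whose symbol vanishes on the given directions (see Cuesta-Albertos et al., 2007). Fix a nonzero real $\chi\in C_c^\infty(\Omega)$. Let $\det(\partial)$ be the constant-coefficient operator on symmetric matrices defined by $\det(\partial)e^{\operatorname{Tr}(B\Sigma)}=\det(B)\,e^{\operatorname{Tr}(B\Sigma)}$, and put $\sigma=(\det(\partial)\chi)\,\mathrm d\Sigma$. For symmetric $B$,
$$\int e^{i\operatorname{Tr}(B\Sigma)}\,\mathrm d\sigma=(-i)^d\det(B)\int e^{i\operatorname{Tr}(B\Sigma)}\chi(\Sigma)\,\mathrm d\Sigma.$$
In particular, $\sigma\ne0$. If $A$ is singular, so is $A^{1/2}BA^{1/2}$ for every $B$. The image of $\sigma$ under $\Sigma\mapsto A^{1/2}\Sigma A^{1/2}$ then has zero Fourier transform. Since $F(A,\cdot)$ factors through this map, the normalized positive and negative parts of $\delta_0\otimes\sigma$ satisfy (5). ∎

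### B.6 Proof of Corollary 2

Item 1 is Theorem 2 with $c=1$.

For item 2, we use a generic projection, following the idea of Heppes (1956). We claim that two distinct Gaussians $(m,\Sigma)$ and $(m',\Sigma')$ are separated by $p_{v,A}$ for $\lambda_0$-almost every direction.

If $m\ne m'$, then $\langle v,m-m'\rangle$ is independent of $A$ and has no atoms, since $d\ge2$. The claim follows in this case.

If $m=m'$, consider $S\mapsto F(S^2,\Sigma)-F(S^2,\Sigma')$. This function is homogeneous, continuous on $\overline\Omega$, and real-analytic on $\Omega$ by the proof of Lemma 2(1). It is not identically zero, because $F(\theta\theta^T,\Sigma)=\sqrt{\theta^T\Sigma\theta}$. Its zero set is therefore a Lebesgue-null cone. In eigenvalue and eigenvector coordinates, Lebesgue measure has an almost everywhere positive density. So the random matrix $S$ of Section 4.1 almost surely avoids this cone, which proves the claim.

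Now let $\mathbb P$ be concentrated on a countable set $K$, and assume that (5) holds $\lambda_0$-almost everywhere. By Fubini's theorem, for $\mathbb Q$-almost every $\nu$ we have $p_{v,A}(\nu)\in p_{v,A}(K)$ in almost every direction. The claim forces $\nu\in K$, so $\mathbb Q$ is concentrated on $K$. The claim also shows that almost every $p_{v,A}$ is injective on $K$. Hence $\mathbb P=\mathbb Q$.

For item 3, the only two projections are $(\sqrt\Sigma\pm m)/\sqrt2$. Each of them sends both
$$\tfrac12\delta_{\mathcal N(0,1)}+\tfrac12\delta_{\mathcal N(0,9)}\qquad\text{and}\qquad\tfrac12\delta_{\mathcal N(1,4)}+\tfrac12\delta_{\mathcal N(-1,4)}$$
to the uniform law on $\{1/\sqrt2,\,3/\sqrt2\}$. ∎

### B.7 Proof of Theorem 3

The maps $p_{v,A}$, for $(v,A)\in\mathcal D$, are 1-Lipschitz, so $\mathrm{SB}_\lambda\le\mathrm W_{\mathrm{BW}}$. Symmetry is clear, and the triangle inequality follows from Minkowski's inequality. By dominated convergence, the set of directions satisfying (5) is closed. If $\mathrm{SB}_\lambda(\mathbb P,\mathbb Q)=0$, this set contains the support of $\lambda$, and Theorem 1 gives $\mathbb P=\mathbb Q$.

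It remains to show that $\mathrm{SB}_\lambda(\mathbb P_n,\mathbb P)\to0$ implies $\mathrm W_{\mathrm{BW}}(\mathbb P_n,\mathbb P)\to0$. Let $o=\mathcal N(0,0)$ and
$$\psi(\nu)=\int p_{v,A}(\nu)^2\,\mathrm d\lambda(v,A)=\mathrm{SB}_\lambda^2(\delta_\nu,\delta_o).$$
This function is continuous, and it is positive away from $o$ by the first part. It satisfies $\psi(tm,t^2\Sigma)=t^2\psi(m,\Sigma)$ for $t>0$. The set $\{\|m\|^2+\operatorname{Tr}\Sigma=1\}$ is compact, so there is $\kappa>0$ such that
$$\psi(\nu)\ge\kappa\,(\|m\|^2+\operatorname{Tr}\Sigma)=\kappa\,\mathrm W_2^2(\nu,o).\tag{14}$$
By the triangle inequality,
$$\int\psi\,\mathrm d\mathbb P_n=\mathrm{SB}_\lambda^2(\mathbb P_n,\delta_o)\longrightarrow\mathrm{SB}_\lambda^2(\mathbb P,\delta_o)=\int\psi\,\mathrm d\mathbb P.\tag{15}$$

By (14) and (15), the sequence $(\mathbb P_n)$ is tight on $\mathbb R^d\times\overline\Omega$, and every weak limit point $\mathbb Q$ has a finite second moment. Weak lower semicontinuity of $\mathrm W_2$ and Fatou's lemma give $\mathrm{SB}_\lambda(\mathbb Q,\mathbb P)=0$. Hence $\mathbb Q=\mathbb P$, and $\mathbb P_n\to\mathbb P$ weakly.

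Weak convergence and (15) make $\psi$ uniformly integrable with respect to $(\mathbb P_n)$. By (14), the same holds for $\mathrm W_2^2(\cdot,o)$. Weak convergence with uniformly integrable second moments is equivalent to Wasserstein convergence (Villani, 2009, Definition 6.8 and Theorem 6.9). Thus $\mathrm W_{\mathrm{BW}}(\mathbb P_n,\mathbb P)\to0$. ∎
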